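# Distributionally Robust DPO Either Rescales β or Can Prefer the Worst Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust direct preference optimization (DPO) minimizes the worst-case DPO loss over a ball of data distributions. Existing theory measures how fast the minimizer can be estimated or computed. We ask which policy it is. For Bradley–Terry data and a Kullback–Leibler (KL) ball, it is the ordinary DPO policy at a larger regularization parameter $\beta$, and beyond an explicit radius it is the reference policy. Our main theorem shows that KL is the only safe $f$-divergence. Fix any other $f$-divergence and any one radius. Then robust DPO either returns the reference policy on every instance, or has a win rate arbitrarily close to zero against the reference policy on some instance, for small $\beta$. The failure occurs with two features, a correct model, infinite data and no distribution shift. For $\chi^2$ balls it occurs at every radius and every $\beta$. Wasserstein DPO fails in the same way at arbitrarily small radii.

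## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by fitting a logistic loss to pairwise comparisons. To protect against a mismatch between annotators and users, Xu et al. (2025) replace this loss by its worst case over a Wasserstein ball (WDPO) or a KL ball (KLDPO). They study the convergence of the empirical robust parameter to its population counterpart. That counterpart is described only as the solution of a min-max problem.

This leaves a basic issue open. The DPO loss is justified by the fact that, for Bradley–Terry (BT) data, its minimizer maximizes the regularized true reward. There are two reasons why this may not survive robustification. *(i) Uneven shrinkage:* the adversary upweights surprising labels, which shrinks the log-odds of each comparison by a factor that can depend on its size. *(ii) Shared parameters:* a policy that fits unevenly shrunk log-odds with a single parameter vector can change its ranking of the responses. We therefore ask:

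> *Which policy does robust DPO learn when the annotators obey the model that DPO assumes? Which uncertainty sets leave their ranking intact?*

Our contributions are as follows.

1. We identify the KLDPO policy and a worst-case distribution at every radius (Theorem 1). The worst-case annotators have the same ranking as the nominal ones and are only noisier.
2. We classify all $f$-divergence balls (Theorem 2, the main result). Apart from balls that prevent all learning, only KL balls preserve the ranking, and every other ball can make the worst response the preferred one. The theorem concerns a single radius and needs no smoothness of $f$.
3. We prove the same failure for WDPO, for every order $p$ and a broad class of ground metrics (Theorem 3).
4. We relate the tractable KLDPO algorithm at temperature $\tau$ to DPO at $\beta(1+1/\tau)$, also when the BT model is false (Proposition 2).

## 2 Related Work

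**Robust DPO:** Our objects are those of Xu et al. (2025). Mandal et al. (2025) give optimization guarantees for total variation balls and experiment with $\chi^2$ balls. Later work treats regression to relative rewards (Sahu and Wells, 2025), listwise labels (X. Wu et al., 2026) and hierarchical uncertainty sets (Jian and Yang, 2026). J. Wu et al. (2025) relate $\beta$ to the radius of a different ball, one of policies around the reference. Wang et al. (2026) discuss rank preservation when the uncertainty is placed on the reward. To our knowledge, none of these works determines which data uncertainty sets recover the annotators' ranking.

**Tilted Losses:** KL-robust optimization is dual to exponential tilting of the loss (Hu and Hong, 2013; see also Li et al., 2021). The exponentiated logistic loss is, up to an affine map, the $\alpha$-loss of Liao et al. (2018). Sypherd et al. (2022, Theorem 1) show that its pointwise minimizer is $\alpha$ times the true log-odds. The scaling in Theorem 1 and Proposition 2(a) is this known identity carried over to DPO. We prove it with the log-loss saddle point of Grünwald and Dawid (2004). Our main contribution is the converse.

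**Distributionally Robust Classification:** The closest result for general $f$ is due to Hu et al. (2018, Theorem 2). For differentiable $f$ and the class of all measurable scores, robust training has a solution whose sign is the nominal Bayes classifier. Their conclusion is the same for all such $f$. We show that on a correctly specified linear class it holds only for KL. Wasserstein-robust logistic regression is known to act as a regularizer (Shafieezadeh-Abadeh et al., 2015), and Theorem 3 uses this effect. Our examples turn a reward error into a bad policy through a rare response, which is the familiar mechanism of overoptimization (see Huang et al., 2025).

## 3 Preliminaries

**Notations:** Let $\sigma$ be the sigmoid and $\phi(t)=-\log\sigma(t)$. The function $\phi$ is decreasing, strictly convex and 1-Lipschitz, and

$$\phi(-t)-\phi(t)=t,\qquad e^{-\phi(t)}+e^{-\phi(-t)}=1,\qquad 0\le \phi(t)-\log 2+\tfrac t2\le \tfrac{t^2}{8}.\tag{1}$$

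**Preference Data:** There are finitely many prompts, each with finitely many responses. The prompt distribution $\mu^o$ and all policies have full support. A sample $z=(s,a^1,a^2,y)\sim P^o$ has $s\sim\mu^o$, independent $a^1,a^2\sim\pi^o(\cdot\mid s)$, and $y=1$ with probability $\sigma(r^*(s,a^1)-r^*(s,a^2))$. Write $a^w,a^l$ for the winner and the loser, and $\Delta(z)=r^*(s,a^w)-r^*(s,a^l)$. If $\bar z$ is $z$ with its label flipped, then

$$P^o(\bar z)=e^{-\Delta(z)}P^o(z).\tag{2}$$

In particular, $\mathbb E_{P^o}\Delta>0$ unless $\Delta\equiv0$. Ties $a^1=a^2$ always have positive probability.

**Direct Preference Optimization:** The pointwise loss is

$$l_\beta(z;\pi)=\phi\Big(\beta\log\frac{\pi(a^w\mid s)}{\pi_{\rm ref}(a^w\mid s)}-\beta\log\frac{\pi(a^l\mid s)}{\pi_{\rm ref}(a^l\mid s)}\Big).$$

Its mean under $P^o$ is minimized by $\pi\propto\pi_{\rm ref}e^{r^*/\beta}$.

**Uncertainty Sets:** Robust DPO minimizes $\max_Q\mathbb E_Q\,l_\beta(z;\pi)$ over a ball of distributions $Q$ of radius $\rho>0$ around $P^o$. For Wasserstein balls we follow Xu et al. and bound the optimal expected transport cost $\mathsf d^p$ by $\rho$. For divergence balls we require $D_f(Q\|P^o)=\mathbb E_{P^o}f(Q/P^o)\le\rho$.

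We call $f:[0,\infty)\to(-\infty,\infty]$ *admissible* if it is convex, lower semicontinuous and finite near $1$, with $f(1)=0$. This covers KL, reverse KL, $\chi^2$, Hellinger, total variation and the bounded-likelihood-ratio (CVaR) sets. Adding a multiple of $x-1$ does not change $D_f$, so we assume $f\ge0$. Let $f^*(y)=\sup_{x\ge0}\{xy-f(x)\}$.

## 4 Robust DPO on Well-Specified Instances

Our negative results hold with on-policy data and a policy class that contains the truth.

**Definition 1 (Instance).** An instance consists of $\mu^o$, a policy $\pi^o=\pi_{\rm ref}$, features $\psi(s,a)\in\mathbb R^d$ and a reward $r^*=w^\top\psi$. We require the differences $X(z)=\psi(s,a^w)-\psi(s,a^l)$ to span $\mathbb R^d$. The policies are $\pi_v\propto\pi_{\rm ref}\exp(v^\top\psi/\beta)$ for $v\in\mathbb R^d$.

The robust loss of $\pi_v$ is

$$L(v)=\max_Q\ \mathbb E_Q\,\phi(v^\top X),$$

which does not depend on $\beta$. For an $f$-divergence ball it has a unique minimizer $v^f$ (Lemma 2). Ordinary DPO returns $v=w$.

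We evaluate a policy under the *unshifted* preferences by

$$\mathrm{Win}(\pi)=\mathbb E_{s\sim\mu^o,\,a\sim\pi,\,a'\sim\pi_{\rm ref}}\ \sigma\big(r^*(s,a)-r^*(s,a')\big).$$

If $c\ge0$, then $\mathrm{Win}(\pi_{cw})\ge1/2$ for every $\beta$, because $r^*$ is stochastically larger under $\pi_{cw}$ than under $\pi_{\rm ref}$ on each prompt.

**Definition 2 (Failure).** A parameter $v$ is an *$\varepsilon$-failure* if both of the following hold:

- on a set of prompts of probability at least $1-\varepsilon$, the unique maximizer of $v^\top\psi(s,\cdot)$ is the response with the lowest true reward;
- $\mathrm{Win}(\pi_v)\le\varepsilon$ for all sufficiently small $\beta$.

**Remark 1.** When $\pi_{\rm ref}$ is log-linear, this is the policy class of Xu et al., with $v=\beta(\theta-\theta_{\rm ref})$. All our examples can be put in that form. By Lemmas 1(a) and 2(b), or directly in Theorem 3, we may take $\pi^o$ rational. Splitting responses into equally likely copies then gives $\theta_{\rm ref}=0$. Finally, rescale $\psi$ and take their parameter bound $B$ large.

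## 5 Theoretical Analysis

### 5.1 The KLDPO Policy

For $c\in[0,1]$ let $\pi^{(c)}\propto\pi_{\rm ref}e^{cr^*/\beta}$. For $c>0$ this is the DPO policy at parameter $\beta/c$. Define

$$Q_c\propto P^o\exp\Big(\frac{1-c}{c}\,\phi(c\Delta)\Big)\ \ (c>0),\qquad Q_0\propto P^oe^{-\Delta/2},\qquad R(c)=D_{\rm KL}(Q_c\|P^o).$$

**Theorem 1 (KLDPO rescales $\beta$).** *Let $\pi^o$ and $\pi_{\rm ref}$ be arbitrary, and let $\Delta\not\equiv0$. The function $R$ decreases continuously and strictly from*

$$\rho_{\max}=R(0)=-\log\mathbb E_{P^o}\operatorname{sech}(\Delta/2)$$

*to $R(1)=0$. Let $c=R^{-1}(\min\{\rho,\rho_{\max}\})$. Then $\pi^{(c)}$ is the unique minimizer of the KLDPO loss over all policies. The distribution $Q_c$ is worst-case for it, and the labels under $Q_c$ follow the BT model with reward $cr^*$.*

The proof is in Appendix B.

**Remark 2.** In a well-specified log-linear class, $\theta^{\rm KL}=\theta_{\rm ref}+c(\theta^*-\theta_{\rm ref})$. So, under any test preferences, the radius achieves nothing at the population level that tuning $\beta$ does not. The threshold can be small: if no comparison is more lopsided than 75–25, then $\rho_{\max}<0.144$.

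### 5.2 General $f$-Divergences

**Theorem 2 (Trichotomy).** *Fix an admissible $f$ and one radius $\rho>0$. Exactly one of the following holds.*

- **(I)** *On every instance $v^f=0$, so robust DPO returns $\pi_{\rm ref}$.*
- **(II)** *$D_f$ is a positive multiple of $D_{\rm KL}$. In this case, on every instance $v^f=cw$ for some $c\in[0,1)$.*
- **(III)** *For every $\varepsilon>0$ there is an instance with $d=2$ on which $v^f$ is an $\varepsilon$-failure.*

*Proof sketch.* Suppose that $v^f$ is always parallel to $w$ and is sometimes nonzero. We add rare probe prompts, each with its own coordinate, and tune the instance so that the shrinkage factor $c$ takes any prescribed small value. Stationarity on the probes forces $\log (f^*)'$, minus a linear function, to be invariant under a nonlinear reflection that depends on $c$. We show that invariance under all these reflections forces this function to be constant, which identifies KL.

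If instead $v^f$ is not parallel to $w$ on some instance, we add a rare response that $v^f$ scores highly and $w$ scores poorly. For total variation and similar balls, even a rare response can move the minimizer. We prevent this by first adding prompts that carry the extreme losses. The full proof is in Appendix C. ∎

Case (I) is easy to exclude.

**Proposition 1.** *If $f(x)/x\to\infty$, then (I) fails at every radius. For total variation, Hellinger and reverse KL, it fails at all sufficiently small radii.*

For $\chi^2$ and CVaR, the failure does not need a small $\beta$.

**Corollary 1.** *Suppose $f^*(y)\le e^{o(y)}$ as $y\to\infty$. For all $\rho,\beta,\varepsilon>0$ there is an instance with $d=2$ on which $\mathrm{Win}(\pi_{v^f})\le\varepsilon$ and, on every prompt, $\pi_{v^f}$ outputs the worst response with probability at least $1-\varepsilon$.*

### 5.3 The WDPO Policy

**Theorem 3 (Failure of WDPO).** *Fix $p\in[1,\infty)$, constants $0<m_-\le m_+$, a radius $0<\rho\le m_-/64$, and $\varepsilon>0$. There is an instance with two prompts and $d=2$ with the following property. Let $\mathsf d$ be any pseudometric such that $\mathsf d^p\le m_+$, and $\mathsf d^p(z,z')\ge m_-$ whenever $X(z)\ne X(z')$. Then the WDPO loss has a minimizer, and every minimizer is an $\varepsilon$-failure.*

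The proof is in Appendix D. The metric may depend on the features. For example, on this instance the sum of $|y-y'|$ and the Euclidean feature distances between corresponding responses qualifies, with $m_-=1$ and $m_+=7^p$.

## 6 Consequences for the Tractable KLDPO Algorithm

Algorithm 2 of Xu et al. weights each sample in proportion to $e^{l_\beta/\tau}$. If the weights are held fixed when differentiating, it performs gradient descent on the *tilted loss* $\tau\log\mathbb E\,e^{l_\beta/\tau}$. Put

$$c=\frac{\tau}{1+\tau},\qquad \beta'=\frac\beta c=\beta\Big(1+\frac1\tau\Big),\qquad \omega(t)=\cosh(t/2)\cosh(ct/2)^{1/\tau-1}.$$

For a parametrized policy let

$$t_\theta=\beta'\log\frac{\pi_\theta(a^1\mid s)}{\pi_{\rm ref}(a^1\mid s)}-\beta'\log\frac{\pi_\theta(a^2\mid s)}{\pi_{\rm ref}(a^2\mid s)}.$$

**Proposition 2.** *In (c) and (d), take $\pi_\theta\propto\pi_{\rm ref}e^{\theta^\top\psi}$.*

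*(a) For BT data, the population tilted loss is uniquely minimized by the DPO policy at $\beta'$.*

*(b) For every differentiable policy class and every sample,*

$$e^{l_\beta/\tau}\,\nabla_\theta l_\beta=c\,2^{1/\tau}\,\omega(t_\theta)\,\nabla_\theta l_{\beta'}.$$

*The weight $\omega(t_\theta)$ does not depend on the label.*

*(c) Let the labels have an arbitrary conditional mean $\bar y(s,a^1,a^2)$. Let $\theta$ be stationary for the tilted loss and $\theta'$ stationary for DPO at $\beta'$. If $|t_\theta|,|t_{\theta'}|\le T$, then*

$$\|t_\theta-t_{\theta'}\|_{L^2}\le\sinh^2(T)\,\|\bar y-\sigma(t_{\theta'})\|_{L^2}.$$

*(d) On any instance, the empirical tilted minimizer and the empirical DPO minimizer at $\beta'$ are asymptotically normal around the same parameter. The asymptotic covariance of the first is at least that of the second.*

The proof is in Appendix E. By (c), any population difference between the two methods comes from the misfit of the BT model.

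**Remark 3.** The leaderboard experiments of Xu et al. use $\beta=0.01$ and $\tau$ between $0.005$ and $0.1$. This corresponds to $\beta'$ between $0.11$ and $2.01$, so DPO at these values is a natural baseline. We have not run this comparison.

## 7 Conclusions

Under the model that justifies DPO, a KL ball changes only the strength of regularization. Every other $f$-divergence ball that permits learning can put the worst response first, and so can Wasserstein balls. It would be useful to identify structured uncertainty sets, for example over annotator groups, that hedge against real disagreement and keep the ranking when there is none.

## A Useful Technical Results

Fix an admissible $f\ge0$ and $\rho>0$. For a positive probability vector $P$ on a finite set and a function $\ell$, let

$$\mathcal R(P,\ell)=\max\{\mathbb E_P[q\ell]:\ q\ge0,\ \mathbb E_Pq=1,\ \mathbb E_Pf(q)\le\rho\}.$$

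The feasible set is convex and compact, and $L(v)=\mathcal R(P^o,\phi(v^\top X))$.

**Lemma 1.** *(a) $\mathcal R$ depends only on the law of $\ell$ under $P$. It is monotone, convex and 1-Lipschitz in $\ell$ for the sup norm, and continuous in $P$ on the open simplex.*

*(b) There are $\lambda\ge0$ and $\eta$ with $\lambda\rho\le\mathcal R(P,\ell)-\mathbb E_P\ell$ such that every maximizer $q$ satisfies*

$$q(z)(\ell(z)-\eta)-\lambda f(q(z))\ \ge\ x(\ell(z)-\eta)-\lambda f(x)\quad\text{for all $z$ and all }x\in\operatorname{dom}f.\tag{3}$$

*In particular, $\ell(z)>\ell(z')$ implies $q(z)\ge q(z')$.*

*(c) $\mathcal R(P,\ell)=\inf_{\lambda>0,\eta}\{\lambda\rho+\eta+\lambda\mathbb E_Pf^*((\ell-\eta)/\lambda)\}$.*

*Proof.* (a) By Jensen's inequality, replacing $q$ by $\mathbb E[q\mid\ell]$ preserves feasibility and the objective. The properties in $\ell$ hold for any maximum of expectations. Joint convexity of $D_f$ makes $\mathcal R$ concave in $P$, hence continuous on the open simplex.

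(b) The point $q\equiv1$ is interior to the domain and has $\mathbb E_Pf(q)<\rho$. By the multiplier theorem under Slater's condition (Rockafellar, 1970, Theorems 28.1–28.2), there are $\lambda\ge0$ and $\eta$ such that the Lagrangian

$$\lambda\rho+\eta+\mathbb E_P[q(\ell-\eta)-\lambda f(q)]$$

has supremum $\mathcal R$ over all $q$ with values in $\operatorname{dom}f$, attained at every maximizer. Separability gives (3), and evaluating at $q\equiv1$ gives the bound on $\lambda$. Applying (3) at $z$ with $x=q(z')$, and at $z'$ with $x=q(z)$, and adding gives monotonicity.

(c) For $\lambda>0$ the expression is the supremum of the Lagrangian, so it is at least $\mathcal R$. Since $f\ge0$, increasing the multiplier in (b) by $\delta>0$ gives a value of at most $\mathcal R+\delta\rho$. ∎

**Lemma 2.** *(a) On every instance, $L$ has a unique minimizer $v=v^f$. There is a maximizer $q$ for the loss $\phi(v^\top X)$, depending only on $X$, with*

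$$\mathbb E_{P^o}[\,q\,\sigma(-v^\top X)X\,]=0.\tag{4}$$

*(b) If finite convex functions $L_n$ converge pointwise to $L$ near $v^f$, then their minimizers converge to $v^f$.*

*Proof.* (a) The support of $X$ is symmetric and spanning, so $L(v)\ge\mathbb E_{P^o}\phi(v^\top X)$ is coercive. Let $v$ be a minimizer. By Danskin's theorem, $\partial L(v)$ is the convex hull of the gradients of $\mathbb E_{P^o}[q\,\phi(v^\top X)]$ over maximizers $q$. The maximizers form a convex set, so one of them satisfies (4). Replace it by $\mathbb E[q\mid X]$ and put $Q=qP^o$.

If $v'$ is another minimizer, then (4) gives

$$L(v')\ge\mathbb E_Q\phi(v'^\top X)\ge\mathbb E_Q\phi(v^\top X)=L(v),$$

with equality throughout. So $q$ is also a maximizer for $v'$, and strict convexity gives $v^\top X=v'^\top X$ on $\{q>0\}$.

Since $L(v)\le L(0)=\log2$, the density $q$ is positive at some point with loss at most $\log2$. By Lemma 1(b), it is positive wherever $v^\top X<0$. The same holds for $v'$. Hence, unless both margins vanish at $z$, one of $z,\bar z$ lies in $\{q>0\}$. Thus $v^\top X=v'^\top X$ everywhere, and $v=v'$.

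(b) Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). So on any small sphere around $v^f$, eventually $L_n>L_n(v^f)$. By convexity, all minimizers of $L_n$ then lie inside the sphere. ∎

By (1), every $Q$ in the ball satisfies

$$\log2\ \ge\ L(v^f)\ \ge\ \log2-\tfrac12\mathbb E_Q[(v^f)^\top X].\tag{5}$$

If $w=0$, then $\mathbb E_{P^o}X=0$, so (5) and uniqueness give $v^f=0$.

## B Proof of Theorem 1

By (1) and (2), $Q_c(z)/Q_c(\bar z)=e^{c\Delta(z)}$ for every $c\in[0,1]$. So the labels under $Q_c$ follow the BT model with reward $cr^*$. By Gibbs' inequality, $\pi^{(c)}$ is the unique minimizer of $\mathbb E_{Q_c}l_\beta(z;\pi)$.

Next we show that $Q_c$ maximizes the mean of $\ell=l_\beta(\cdot\,;\pi^{(c)})=\phi(c\Delta)$ over the ball of radius $R(c)$. For $0<c<1$ and $Q$ in this ball,

$$0\le D_{\rm KL}(Q\|Q_c)=D_{\rm KL}(Q\|P^o)-R(c)+\tfrac{1-c}{c}\big(\mathbb E_{Q_c}\ell-\mathbb E_Q\ell\big),$$

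so $\mathbb E_Q\ell\le\mathbb E_{Q_c}\ell$. For $c=1$ the ball is $\{P^o\}$. For $c=0$ the loss is constant, so $Q_0$ is a maximizer at every radius $\rho\ge R(0)$. In each case $(\pi^{(c)},Q_c)$ is a saddle point, and $\pi^{(c)}$ is the unique robust minimizer.

The policies $\pi^{(c)}$ are distinct, so uniqueness makes $R$ injective. It is continuous, including at $0$, because $\frac{1-c}c(\phi(c\Delta)-\log2)\to-\Delta/2$. Since $R\ge0$ and $R(1)=0$, it is strictly decreasing.

Finally, $Q_0$ is invariant under label flips, so $\mathbb E_{Q_0}\Delta=0$ and $R(0)=-\log\mathbb E_{P^o}e^{-\Delta/2}$. Averaging over the label, with $\sigma(t)e^{-t/2}+\sigma(-t)e^{t/2}=\operatorname{sech}(t/2)$, gives the formula. ∎

## C Proof of the Trichotomy

### C.1 Deriving a Functional Equation

**Lemma 3.** *Suppose that $v^f\in\mathbb Rw$ on every instance and that (I) fails. Then there are $C>0$ and $c_0\in(0,1)$ with the following property. For each $c\in(0,c_0)$, with $\kappa=(1-c)/c$, there are $\lambda,\eta$ satisfying*

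$$0<\lambda\le Cc,\qquad|\eta-\log2|\le Cc,\tag{6}$$

*and for every $u>0$ there are numbers $q_\pm(u)$ with*

$$q_\pm(u)\in\partial f^*\Big(\frac{\phi(\pm u)-\eta}{\lambda}\Big),\qquad q_-(u)=e^{\kappa u}q_+(u).\tag{7}$$

*Proof.* Take an instance with $v^f=c_*w\ne0$ and call it the *base*. Write $P_0$, $r_0$ and $\Delta_0$ for its data law, reward and reward gap, and put $T=\max|\Delta_0|>0$. By uniqueness, $\mathcal R(P_0,\phi(c_*\Delta_0))<\log2$. Constants $C$ below depend only on $f$, $\rho$ and the base.

For $k\ge1$ and $\alpha\in(0,1]$, build an instance with coordinate vectors $e_0,\dots,e_{k^2}$. Put $\epsilon_k=e^{-2k}$ and $t_j=j/k$.

- With probability $1-\epsilon_k$, draw a base prompt and base responses, with features $r_0(s,a)e_0$.
- Otherwise, draw a uniform *probe* prompt $j\in\{1,\dots,k^2\}$. It has two equally likely responses, with features $e_j$ and $0$.

The reward parameter is $w=(\alpha,t_1,\dots,t_{k^2})$, so $\mathbb E_{P^o}\Delta\le T+k\epsilon_k\le T+1$. By hypothesis the minimizer is $c_k(\alpha)w$. By Lemmas 1(a) and 2(b), $c_k$ is continuous.

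**Step 1: prescribing the shrinkage.** Let $\alpha=1$. At $v=c_*e_0$, every probe comparison has loss $\log2$, as do the base ties. So the law of the loss has the same support as in the base, and converges to the base law as $k\to\infty$. By Lemma 1(a), there is $\delta_0>0$ such that $\min L\le\log2-\delta_0$ for large $k$. Then (5) with $Q=P^o$ gives $c_k(1)\ge2\delta_0/(T+1)$.

Now fix $\alpha_0\in(0,1)$ such that $f(e^x)\le\rho$ for $|x|\le\alpha_0T$, and let $\alpha=\alpha_0$. Let $Q$ be obtained from $P^o$ by flipping all base labels. By (2), its density is $e^{-\Delta}$ on the base and $1$ on the probes, so $Q$ is in the ball. For large $k$ we have $\mathbb E_Q\Delta<0<\mathbb E_{P^o}\Delta$, because the probes contribute at most $k\epsilon_k$. Applying (5) to both distributions gives $c_k(\alpha_0)=0$.

Choose $c_0<\min\{1,2\delta_0/(T+1)\}$ and fix $c\in(0,c_0)$. For each large $k$ there is $\alpha_k$ with $c_k(\alpha_k)=c$. On that instance, take $q_k$ from Lemma 2(a) and $\lambda_k,\eta_k$ from Lemma 1(b).

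**Step 2: the probe equations.** Coordinate $j$ of (4) reads

$$\sigma(t_j)\,q_k(e_j)\,\sigma(-ct_j)=\sigma(-t_j)\,q_k(-e_j)\,\sigma(ct_j),$$

that is,

$$q_k(-e_j)=e^{(1-c)t_j}q_k(e_j).\tag{8}$$

By monotonicity, $q_k(e_j)\le q_k(0)\le1/P^o(X=0)\le C$. So the probes have mass at most $Ce^k\epsilon_k\to0$ under $q_kP^o$. Consequently, the conditional mean of $q_k$ on the base tends to $1$.

**Step 3: bounds on the multipliers.** Lemma 1(b) and (1) give

$$\lambda_k\rho\le\log2-\mathbb E_{P^o}\phi(c\Delta)\le c(T+1)/2.$$

Fix $\delta>0$ with $1\pm2\delta\in\operatorname{dom}f$. For large $k$, Step 2 provides base points $z,z'$ with $q_k(z)\le1+\delta$ and $q_k(z')\ge1-\delta$. Apply (3) at $z$ with $x=1+2\delta$, and at $z'$ with $x=1-2\delta$. Since $f\ge0$,

$$\ell(z)-\eta_k\le\lambda_kf(1+2\delta)/\delta,\qquad \ell(z')-\eta_k\ge-\lambda_kf(1-2\delta)/\delta.$$

All base losses are within $cT$ of $\log2$. Hence $\lambda_k\le Cc$ and $|\eta_k-\log2|\le Cc$. Pass to a subsequence along which $(\lambda_k,\eta_k)\to(\lambda,\eta)$. Decreasing $c_0$ ensures that $\eta>0$.

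**Step 4: the limit.** Fix $u>0$ and choose $j_k$ with $ct_{j_k}\to u$. By Step 2, $q_k(\pm e_{j_k})$ converge along a further subsequence to finite limits $q_\pm(u)$. By (8), $q_-(u)=e^{\kappa u}q_+(u)$. If $\lambda>0$, then (3) and lower semicontinuity of $f$ give (7).

Suppose $\lambda=0$. Drop the nonpositive term $-\lambda_kf(q_k)$ from the left side of (3) and take limits. Then $q_\pm(u)$ maximizes $x(\phi(\pm u)-\eta)$ over the closure of $\operatorname{dom}f$. For all large $u$ we have $\phi(u)<\eta<\phi(-u)$, so

$$q_+(u)=\inf\operatorname{dom}f,\qquad q_-(u)=\sup\operatorname{dom}f>1.$$

Neither value depends on $u$, which contradicts $q_-(u)=e^{\kappa u}q_+(u)$. ∎

### C.2 Solving the Functional Equation

**Lemma 4.** *The conclusion of Lemma 3 implies that $f(x)=(x\log x-x+1)/A$ for some $A>0$.*

*Proof.* For a given $c$, put

$$y_\pm(u)=\frac{\phi(\pm u)-\eta}\lambda,\qquad y_0=-\frac\eta\lambda,\qquad m=\frac{\log2-\eta}\lambda.$$

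As $u$ increases from $0$ to $\infty$, $y_+$ decreases from $m$ to $y_0$, and $y_-$ increases from $m$ to $\infty$.

**Step 1: regularity.** Since $\partial f^*$ is monotone, $q_+$ is nonincreasing and $q_-$ is nondecreasing. Since $1\in\partial f^*(0)$, we have $q_-(u)\ge1$ for large $u$. So $q_+(u)>0$ for large $u$, and hence for all $u$.

The nondecreasing functions $\log q_-$ and $-\log q_+$ have sum $\kappa u$, so both are $\kappa$-Lipschitz. It follows that $q_+$ and $q_-$ are continuous and have the same positive limit at $u=0$. Thus $\partial f^*$ has a positive continuous selection on $(y_0,\infty)$, and $f^*$ is continuously differentiable there.

By (6), $y_0\to-\infty$ as $c\to0$. Therefore $g=\log(f^*)'$ is finite and continuous on all of $\mathbb R$.

**Step 2: reflections.** Define a decreasing involution $J_c$ of $(y_0,\infty)$ by

$$e^{-\lambda y}+e^{-\lambda J_c(y)}=e^{\eta}.\tag{9}$$

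By (1), $J_c$ exchanges $y_+(u)$ and $y_-(u)$, and $y_-(u)-y_+(u)=u/\lambda$. So (7) says that $g(y)-\kappa\lambda y$ is invariant under $J_c$.

As $y\to\infty$ we have $J_c(y)\to y_0$, so $g(y)-\kappa\lambda y$ has a finite limit. Hence

$$A:=\kappa\lambda=\lim_{y\to\infty}g(y)/y$$

is positive and does not depend on $c$. The function $h(y)=g(y)-Ay$ is continuous, has a finite limit $h(\infty)$, and is invariant under every $J_c$.

Since $\lambda=Ac/(1-c)$, the multiplier $\lambda$ ranges over an interval with left endpoint $0$, and (6) gives $|m|\le C/A$. The AM–GM inequality in (9) then gives

$$y+J_c(y)\ge2m\ge-2C/A.\tag{10}$$

**Step 3: $h$ is constant.** Suppose not. Then $h$ takes two distinct values that both differ from $h(\infty)$. Their level sets $\Lambda_1,\Lambda_2$ are disjoint, closed and bounded above. Let $b_i=\max\Lambda_i$.

Any $y\in\Lambda_i$ lies in the domain of $J_c$ for small $c$, and then $J_c(y)\in\Lambda_i$. By (10), $y\ge-2C/A-b_i$. So $\Lambda_i$ also has a minimum $a_i$.

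For all small $c$, the domain of $J_c$ contains both level sets. Being a decreasing bijection of $\Lambda_i$, the map $J_c$ exchanges $a_i$ and $b_i$. By (9),

$$e^{-\lambda a_1}+e^{-\lambda b_1}=e^{-\lambda a_2}+e^{-\lambda b_2}$$

for all $\lambda$ in an interval. Distinct exponentials are linearly independent, so $\{a_1,b_1\}=\{a_2,b_2\}$. This contradicts disjointness.

Thus $h$ is constant. From $(f^*)'(0)=1$ and $f^*(0)=0$ we get $f^*(y)=(e^{Ay}-1)/A$. Taking conjugates proves the lemma. ∎

### C.3 From a Wrong Direction to the Worst Response

**Lemma 5.** *If $v^f\notin\mathbb Rw$ on some instance, then this also happens on an instance with $d=2$, and (III) holds.*

*Proof.* Since $w=0$ forces $v^f=0$, the vectors $v^f$ and $w$ are linearly independent. Project the features orthogonally onto their span. This preserves the data law and the values of $L$ on that span, so it preserves the minimizer. We may therefore assume $d=2$. Call the prompts of this instance *old*.

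**Step 1: guard prompts.** Let $\gamma\in(0,1)$. For each nonzero $x$ in the support of $X$, add a prompt with two equally likely responses, with features $(1+\gamma)x$ and $0$. Give these prompts total probability $\gamma$, and scale the old prompt probabilities by $1-\gamma$. Let $L_\gamma$ be the new robust loss.

At a fixed parameter, replacing $\pm(1+\gamma)x$ by $\pm x$ changes the losses by $O(\gamma)$. It also produces a law on the old support of $X$ that tends to the old law as $\gamma\to0$. So $L_\gamma\to L$ pointwise by Lemma 1(a). By Lemma 2(b), we can fix $\gamma<\varepsilon/4$ such that the minimizer $v$ of $L_\gamma$ is linearly independent of $w$.

Let $G>0$ be the maximum of $|v^\top X|$ over old prompts. The guard comparisons attain the margins $\pm(1+\gamma)G$.

**Step 2: bad responses.** Choose $M>0$ with $\sigma(-M)<\varepsilon/4$. By linear independence, we can add to each old prompt $s$ a response $a_s$ with

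$$v^\top\psi(s,a_s)=\max_av^\top\psi(s,a)+\gamma G/2,\qquad w^\top\psi(s,a_s)=\min_aw^\top\psi(s,a)-M,$$

where $a$ ranges over the old responses. Give $a_s$ probability $\xi$ under $\pi^o$, and scale the other responses by $1-\xi$. Let $L_{\gamma,\xi}$ be the robust loss.

At $v$, comparisons involving $a_s$ have margins of absolute value at most $(1+\gamma/2)G$. So, for $v'$ in a neighborhood of $v$ that does not depend on $\xi$, their losses lie between the smallest and the largest guard loss.

Replacing these losses by the smallest guard loss gives a lower bound on $L_{\gamma,\xi}(v')$, and replacing them by the largest gives an upper bound. In both cases the law of the loss has the same support as at $\xi=0$ and converges to that law. By Lemma 1(a), $L_{\gamma,\xi}(v')\to L_\gamma(v')$ as $\xi\to0$. By Lemma 2(b), the minimizers $v_\xi$ tend to $v$.

Hence, for small $\xi<\varepsilon/4$, the response $a_s$ uniquely maximizes $v_\xi^\top\psi(s,\cdot)$ on every old prompt. As $\beta\to0$ the policy concentrates on it, so

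$$\limsup_{\beta\to0}\mathrm{Win}(\pi_{v_\xi})\le\gamma+\xi+\sigma(-M)<\varepsilon.\qquad∎$$

### C.4 Proofs of Proposition 1, Theorem 2 and Corollary 1

*Proof of Proposition 1.* It suffices to find an instance with $d=1$ and $\min_Q\mathbb E_QX>0$. Then (1) gives $L(v)<\log2$ for small $v>0$.

For the three named divergences, take any instance with $d=1$ and $w>0$. The ball shrinks to $P^o$ as $\rho\to0$, and $\mathbb E_{P^o}X>0$.

If $f(x)/x\to\infty$, then every $Q$ in the ball, every event $E$ and every large $K$ satisfy

$$Q(E)\le KP^o(E)+\rho\sup_{x>K}x/f(x).$$

So $Q(E)$ is uniformly small when $P^o(E)$ is small. Take one prompt with $N$ equally likely responses, with features $1,\dots,N$. Since $P^o(X=0)=1/N$, we can choose $N$ so that $Q(X=0)\le1/3$ throughout the ball, whatever $w$ is. Then choose $w$ so large that $Q(X<0)\le1/(3N)$ throughout the ball. This gives $\mathbb E_QX\ge\frac23-\frac1{3N}-\frac{N-1}{3N}=\frac13$. ∎

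*Proof of Theorem 2.* If (III) fails, then Lemma 5 gives $v^f\in\mathbb Rw$ on every instance. If (I) also fails, then Lemmas 3 and 4 show that $D_f$ is a positive multiple of KL. Theorem 1 then gives $v^f=cw$ with $c\in[0,1)$, the case $w=0$ being trivial. So one of the three cases holds.

Cases (I) and (II) give win rates of at least $1/2$, so each excludes (III). Proposition 1 shows that (II) excludes (I). ∎

*Proof of Corollary 1.* The conjugate $f^*$ is finite everywhere, so $f(x)/x\to\infty$ and (I) fails. The growth condition also rules out multiples of KL. By Lemmas 3–5, there is an instance with $d=2$ on which $v=v^f$ and $w$ are linearly independent.

To every prompt add a response $a_s$ of probability $\xi$, scaling the others by $1-\xi$. With $U=2\beta\log(1/\xi)$ and $M>0$ such that $\sigma(-M)<\varepsilon/2$, choose its features so that

$$v^\top\psi(s,a_s)=\max_av^\top\psi(s,a)+U,\qquad w^\top\psi(s,a_s)=\min_aw^\top\psi(s,a)-M.$$

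Then $\|\psi(s,a_s)\|=O(U)$ as $\xi\to0$. Let $L_\xi$ be the new robust loss, and fix $v'$.

Extending an old maximizing density by $1$ on the new comparisons gives $L_\xi(v')\ge(1-\xi)^2L(v')$. In the other direction, fix $\lambda>0$ and $\eta$ in Lemma 1(c). The new comparisons have probability at most $2\xi$ and losses $O(U)$, so they contribute at most $2\lambda\xi e^{o(U)}=\xi^{1-o(1)}$. Taking the infimum over $\lambda,\eta$ gives $\limsup L_\xi(v')\le L(v')$.

By Lemma 2(b), the minimizers $v_\xi$ tend to $v$. The learned reward of $a_s$ therefore exceeds that of all other responses by at least $(1-o(1))U$. The odds of $a_s$ under $\pi_{v_\xi}$ are then at least $\xi e^{(1-o(1))U/\beta}=\xi^{-1+o(1)}\to\infty$. Hence $\limsup\mathrm{Win}(\pi_{v_\xi})\le\sigma(-M)$, and any small $\xi$ works. ∎

## D Proof of Theorem 3

Put $\alpha=\rho/m_+$ and $\gamma=\alpha/8$. Choose a positive rational $\xi<\min\{1/400,\varepsilon/4\}$, and $M>0$ with $\sigma(-M)<\varepsilon/4$. The instance is as follows.

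| Prompt | Probability | Response features | Response probabilities |
|---|---|---|---|
| $s_1$ | $1-\xi$ | $(1,0),\ (0,0),\ (2,-\gamma)$ | $\frac{1-\xi}2,\ \frac{1-\xi}2,\ \xi$ |
| $s_2$ | $\xi$ | $(0,1),\ (0,0)$ | $\frac12,\ \frac12$ |

Let $w=(\log3,\ (M+2\log3)/\gamma)$. The true rewards on $s_1$ are $\log3$, $0$ and $-M$. The robust loss $L$ is finite, convex and coercive, so it has a minimizer. Let $v=(v_1,v_2)$ be any minimizer.

**The second coordinate is bounded.** For every $z$, the ball contains $(1-\alpha)P^o+\alpha\delta_z$. Taking $z$ on prompt $s_2$ gives $\log2\ge L(v)\ge\alpha\phi(-|v_2|)\ge\alpha|v_2|$. Hence $\gamma|v_2|<1/8$.

**The first coordinate is positive.** For $Q$ in the ball, the law of $X$ is within total variation distance $\rho/m_-\le1/64$ of its nominal law. Let $E$ be the event that the prompt is $s_1$ and its third response is not drawn. Then $P^o(E)\ge1-3\xi$. Given $E$, we have $X_2=0$, and $X_1$ equals $1,-1,0$ with probabilities $3/8,1/8,1/2$.

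At the parameter $(1/2,0)$ all margins lie in $[-1,1]$, so the losses range over an interval of length $1$. By (1), the mean loss given $E$ is at most $\log2-3/64$. Therefore

$$L(v)\le\log2-\tfrac3{64}+3\xi+\tfrac1{64}=\log2-\tfrac1{32}+3\xi.$$

If $v_1\le1/8$, then (1) gives instead

$$L(v)\ge(1-3\xi)\big(\log2-\tfrac1{64}\big)\ge\log2-\tfrac1{64}-3\xi.$$

The two bounds are incompatible because $6\xi<1/64$. So $v_1>1/8$.

It follows that $2v_1-\gamma v_2>v_1>0$, and the worst response is ranked first on $s_1$. Finally, $\limsup_{\beta\to0}\mathrm{Win}(\pi_v)\le2\xi+\sigma(-M)<\varepsilon$. ∎

## E Proof of Proposition 2

Throughout, $\kappa=(1-c)/c=1/\tau$.

(a) By Jensen's inequality, the tilted loss of $\pi$ is at least $\mathbb E_{Q_c}l_\beta(z;\pi)-\tau R(c)$, with equality at $\pi^{(c)}$. By Appendix B, $\pi^{(c)}$ uniquely minimizes this lower bound.

(b) Let $t=(2y-1)t_\theta$, so that $l_\beta=\phi(ct)$ and $l_{\beta'}=\phi(t)$. From $e^{\phi(x)}=2e^{-x/2}\cosh(x/2)$ and $\sigma(-x)=e^{-x/2}/(2\cosh(x/2))$ we get

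$$e^{\kappa\phi(ct)}\sigma(-ct)=e^{-t/2}\big(2\cosh(ct/2)\big)^{\kappa-1}=2^\kappa\omega(t)\sigma(-t).$$

Multiply by $-c\nabla_\theta t$ and note that $\omega$ is even.

(c) Convexity of $\log\cosh$ gives $1\le\cosh(ct/2)\le\cosh(t/2)^c$. Hence $1\le\omega(t)\le\cosh^2(t/2)$.

Put $x=\psi(s,a^1)-\psi(s,a^2)$, $e=\bar y-\sigma(t_{\theta'})$ and $D=t_\theta-t_{\theta'}=\beta'(\theta-\theta')^\top x$. By (b), the two stationarity conditions are $\mathbb E[\omega(t_\theta)(\sigma(t_\theta)-\bar y)x]=0$ and $\mathbb E[ex]=0$. Therefore

$$\sigma'(T)\,\mathbb ED^2\le\mathbb E\big[\omega(t_\theta)(\sigma(t_\theta)-\sigma(t_{\theta'}))D\big]=\mathbb E\big[(\omega(t_\theta)-1)eD\big]\le\sinh^2(T/2)\,\|e\|_{L^2}\|D\|_{L^2}.$$

The claim follows from $\sinh^2(T/2)/\sigma'(T)=\sinh^2T$.

(d) The objectives $\mathbb E\,e^{l_\beta/\tau}$ and $\mathbb E\,l_{\beta'}$ are smooth and have positive definite Hessians. By (a), both are minimized at $\theta=w/\beta'$. The sample space is finite, so by the implicit function theorem both minimizers are smooth functions of the empirical distribution near $P^o$.

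Let $M_j=\mathbb E[\omega(w^\top x)^j\,\sigma'(w^\top x)\,xx^\top]$. By (b) and the delta method, the asymptotic covariances are $\beta'^{-2}M_1^{-1}M_2M_1^{-1}$ and $\beta'^{-2}M_0^{-1}$. The block matrix $\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}$ is positive semidefinite. Its Schur complement gives $M_2\succeq M_1M_0^{-1}M_1$, which is the claim. ∎

## F Limitations

Theorems 1–3 concern population minimizers under the BT model. They do not describe early stopping, minibatch normalization of the weights, or the gradient-penalty approximation of WDPO. Theorems 2 and 3 are worst-case statements. Their instances use rare responses and large reward gaps, and need not satisfy the uniform coverage assumption of Xu et al. They rule out a general guarantee of improvement over the reference policy, but do not say how often the failure occurs in practice.
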